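# How Far Ahead Does Rational Learning Look Like Nash Equilibrium?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sandroni (1998) showed that, under absolute continuity, Bayesian players eventually play close to an exact Nash equilibrium over every fixed horizon. We show that no horizon tending to infinity works in all games, however fast the players learn. We exhibit an open set of two-player discounted games with the following property. Given any $\ell(t)\to\infty$ and any $r(t)>0$, a dense subset of these games admits pure optimal strategies and beliefs with a grain of truth such that forecasts of the entire future err by at most $r(t)$ at date $t$. Yet at every large date, the next $\ell(t)$ periods of play have probability zero in every Nash equilibrium. If no speed of learning is prescribed, every game in the open set admits such a failure at a horizon $O(\log t)$.

For deterministic play the logarithm is sharp. In every finite stage game, and for every common discount factor outside a set of Hausdorff dimension zero, absolute continuity makes the next $c\log t$ periods an exact equilibrium play, for some $c>0$, at a set of dates of density one.

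**Key words:** Repeated Games, Bayesian Learning, Weak Topology, Rates of Convergence.

## 1. Introduction

There are two basic convergence theorems for Bayesian players whose beliefs satisfy absolute continuity. Kalai and Lehrer (1993a, b) proved that play eventually resembles an *approximate* Nash equilibrium over the *entire future*. Sandroni (1998) proved that play eventually resembles an *exact* Nash equilibrium in the weak topology, that is, over *every fixed horizon*. Levy (2015) showed that exactness and the entire future cannot be had together.

Consider an observer who knows the payoffs, arrives at date $t$, and records the next $\ell$ action profiles. By Sandroni's theorem, if $\ell$ is fixed and she arrives late enough, her record is distributed almost as in an exact equilibrium. How long may she stay? Can the horizon grow with the date, say like $\sqrt t$ or $\log\log t$? Does it help if the players learn exponentially fast?

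For *beliefs* the horizon is no obstacle, because absolute continuity makes forecasts of the entire future accurate (Blackwell and Dubins (1962)). But Sandroni passes from accurate beliefs to exact equilibrium by a compactness argument, which gives no estimate. We show that no general estimate exists.

Fix any horizon $\ell(t)$ that tends to infinity and any speed of learning. We construct a single $3\times4$ game, with beliefs and optimal strategies, such that:

1. Strategies are pure, and each player always has a unique optimal action.
2. One player has correct beliefs. The other assigns positive probability to his opponent's true strategy, and his forecasts of the entire future converge at the prescribed speed.
3. At every large date $t$, the next $\ell(t)$ action profiles form a sequence that occurs in no Nash equilibrium, pure or mixed.

Such games are dense in an open set that includes arbitrarily patient players. If "every large date" is weakened to "a set of dates of upper density one," the phenomenon is generic in that open set, in the sense of Baire, for each fixed discount factor.

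Genericity in measure gives a different answer. Suppose that play is deterministic and absolute continuity holds. In every finite stage game, for all common discount factors outside a set of Hausdorff dimension zero, play is an exact equilibrium play for $c\log t$ periods at most dates. In every game of our open set, this fails for some beliefs once $c$ is large. So for deterministic play and typical discount factors, the horizon that can be guaranteed has order exactly $\log t$.

Section 3 describes the games, and Section 4 states the results. We return to earlier work in the concluding section. Proofs are in the appendix.

## 2. The Model

### 2.1. The Stage Game

1. Each of $n$ players has a finite action set $\Sigma_i$. Let $\Sigma=\prod_i\Sigma_i$.
2. Player $i$'s payoff function is $u_i:\Sigma\to\mathbb R$.

### 2.2. The Infinitely Repeated Game

1. Dates are $t=0,1,\dots$, and past actions are observed. The discount factor $\delta\in(0,1)$ is common. A path $w=(w_0,w_1,\dots)$ pays $\sum_t\delta^tu_i(w_t)$ to player $i$. A *game* is a pair $(u,\delta)$.
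2. A *word* $x$ is a finite sequence of action profiles. Its length is $|x|$, and $C(x)$ is the set of paths that begin with it. We write $w(t)=(w_0,\dots,w_{t-1})$ and $w[t,k]=(w_t,\dots,w_{t+k-1})$.
3. A profile $g$ of behavior strategies induces a measure $\mu_g$ on paths, and a continuation profile $g_h$ after each history $h$.
4. Player $i$ uses the strategy $f_i$. His belief is a strategy profile $f^i$ with $f^i_i=f_i$.
5. The strong and weak distances between measures on paths are
$$\|\mu-\nu\|=\sup_F|\mu(F)-\nu(F)|,\qquad d(\mu,\nu)=\sum_{k\ge1}2^{-k}\sup_{F\in\mathcal F_k}|\mu(F)-\nu(F)|,$$
where $\mathcal F_k$ consists of the events determined by the first $k$ periods.

## 3. The Motivating Example

Let $\delta=0.95$ and consider the stage game

| | $A$ | $B$ | $E$ | $G$ |
|---|---|---|---|---|
| $A$ | $1,\,-1$ | $-30,\,-30$ | $-30,\,-0.24$ | $2.5,\,-30$ |
| $B$ | $-30,\,-30$ | $-1,\,1$ | $-30,\,-0.24$ | $2.5,\,-30$ |
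| $E$ | $-0.24,\,-30$ | $-0.24,\,-30$ | $-0.25,\,-0.25$ | $-0.24,\,-30$ |

The players can coordinate on project $A$, which favors player 1, or on project $B$, which favors player 2. Either player can exit ($E$). Player 2 can also make a gift ($G$), which is too costly ever to be optimal.

More generally, let $0.9<\delta<1$ and $M=6+1/(1-\delta)$. Write $o_i(b)$ for player $i$'s payoff from $E$ against the action $b$, and put
$$D_i(b)=o_i(b)+\frac{\delta}{1-\delta}\,o_i(E).$$
Let $\Gamma$ be the set of games with these action sets that satisfy the following conditions, after a positive affine transformation of each player's payoffs.

- **(a)** $u(A,A)=(1,-1)$ and $u(B,B)=(-1,1)$.
- **(b)** A player who chooses $A$ or $B$ gets less than $-M$ if the opponent chooses a different action in $\{A,B,E\}$. Player 2 gets less than $-M$ from $G$.
- **(c)** $u_1(A,G)$ and $u_1(B,G)$ lie in $(2,3)$.
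- **(d)** $-5.05<D_i(E)<D_i(b)<-4.95$ for both players and all $b\ne E$.

Condition (a) is a normalization, and the other conditions are strict inequalities. So $\Gamma$ is open in the space of all payoffs and discount factors. It contains the example, and it contains games for every $\delta\in(0.9,1)$. We always use normalized payoffs, and define
$$\alpha=-D_1(B),\qquad\beta=-D_2(A).$$
Any small change in the *parameters* $(\delta,\alpha,\beta)$ can be produced within $\Gamma$ by small changes in $\delta$, $o_1(B)$ and $o_2(A)$.

Suppose the players take turns between the projects, and let $v$ be player 1's continuation payoff. Player 2's is $-v$. Player 1 accepts $B$ only if $v\ge-\alpha$, and player 2 accepts $A$ only if $v\le\beta$.

Now take a cycle of turns in which $v$ rises from slightly *below* $-\alpha$ to $\beta$ and then returns. No equilibrium contains even one round of this cycle. Player 1 needs a little more at the bottom, and player 2 can concede nothing at the top. However, player 1 will follow the cycle if he sees a small chance of a gift.

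The belief error needed for this depends on the size of the violation. The time the observer needs to refute equilibrium depends on the length of the cycle. We shall find a single game with infinitely many such cycles, in which each violation is as small as we please relative to the length of the *next* cycle.

## 4. Main Concepts and Results

**Definition 4.1** A *learning process* consists of strategies $f$ and beliefs $f^1,\dots,f^n$ such that each $f_i$ is a best response to $f^i_{-i}$, and every finite history with positive $\mu_f$-probability has positive $\mu_{f^i}$-probability. It is *deterministic* if $\mu_f$ is concentrated on one path $w$. In that case its *forecast error* at date $t$ is
$$\rho(t)=\max_i\big\|\mu_{f_{w(t)}}-\mu_{f^i_{w(t)}}\big\|.$$

**Definition 4.2** A two-player learning process is *simple* if:

1. Strategies are pure, and each player has a unique optimal action after every history.
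2. Player 2's belief is correct.
3. Player 1's belief is equivalent to a countable mixture of pure strategies with positive weight on $f_2$.

A simple process satisfies absolute continuity, $\mu_f\ll\mu_{f^i}$. So it satisfies Sandroni's almost absolute continuity. Being pure, it also satisfies his assumption R), which bounds positive action probabilities away from zero.

**Definition 4.3** A word $x$ is an *equilibrium word* if $\mu_g(C(x))=1$ for some Nash equilibrium $g$. It is *forbidden* if $\mu_g(C(x))=0$ for every Nash equilibrium $g$.

The continuation of a Nash equilibrium after a history of positive probability is a Nash equilibrium. Hence a forbidden word occurs at no date in any equilibrium, and every word containing it is forbidden. Moreover,
$$w[t,k]\text{ forbidden}\ \Longrightarrow\ d(\mu_{f_{w(t)}},\mu_g)\ge2^{1-k}\ \text{ for every Nash equilibrium }g.\tag{1}$$

Below, $\ell(t)$ is any sequence of positive integers tending to infinity, and $r(t)$ is any sequence of positive numbers. The following is our main result.

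**Proposition 4.1** *Given $\ell$ and $r$, there is a dense set of games in $\Gamma$ each of which has a simple learning process such that*

1. *$\rho(t)\le r(t)$ for all $t$;*
2. *$w[t,\ell(t)]$ is forbidden for all sufficiently large $t$.*

By Sandroni's theorem, the weak distance from this play to the set of equilibrium plays tends to zero. By (1), it can do so more slowly than any prescribed sequence that tends to zero, at all large dates, whatever the speed of learning.

A profile is a *subjective $\eta$-equilibrium* if each player best responds to a belief whose distribution of play is within strong distance $\eta$ of the true one. Proposition 4.5 of Sandroni's working paper implies that, for each game and each $\varepsilon>0$, some $\eta>0$ puts every subjective $\eta$-equilibrium within weak distance $\varepsilon$ of a Nash equilibrium. The dependence of $\eta$ on $\varepsilon$ can be arbitrarily bad in a fixed game.

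**Corollary 4.2** *Let $\eta:(0,1]\to(0,1)$ be nondecreasing. There is a game in $\Gamma$ which, for every sufficiently small $\varepsilon$, has a pure subjective $\eta(\varepsilon)$-equilibrium at weak distance greater than $\varepsilon$ from every Nash equilibrium.*

**Proof** Apply Proposition 4.1 with $\ell(t)=\max(t,1)$ and $r(t)=\eta(2^{-t})$. For $2^{-t}\le\varepsilon<2^{1-t}$, use the profile $f_{w(t)}$ and (1). ∎

The next two propositions enlarge the set of games.

**Proposition 4.3** *Fix $\ell$, $r$ and $\delta\in(0.9,1)$. For every $u$ in a residual subset of $\{u:(u,\delta)\in\Gamma\}$, there is a simple learning process such that $\rho(t)\le r(t)$ for all $t$, and $w[t,\ell(t)]$ is forbidden at a set of dates of upper density one.*

**Proposition 4.4** *For every game in $\Gamma$ and every $c>2/\log(1/\delta)$, there is a simple learning process such that $w[t,\lceil c\log t\rceil]$ is forbidden for all sufficiently large $t$.*

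We now show that the logarithm in Proposition 4.4 cannot be replaced by anything of smaller order. For a deterministic learning process, let
$$L(T)=-\sum_{i=1}^n\log\mu_{f^i}\big(C(w(T))\big).$$
Absolute continuity holds exactly when $L$ is bounded.

**Proposition 4.5** *For every finite stage game there is a set $Z\subset(0,1)$ of Hausdorff dimension zero with the following property. For each $\delta\notin Z$ there is $\Lambda>1$ such that, for every deterministic learning process and all $k,T\ge1$,*
$$\#\{t<T:\ w[t,k]\text{ is not an equilibrium word}\}\le\Lambda^k\,(1+L(T)).$$
*In particular, if $L(T)=O(T^\gamma)$ with $0\le\gamma<1$, and $0<c<(1-\gamma)/\log\Lambda$, then $w[t,\lceil c\log t\rceil]$ is an equilibrium word at a set of dates of density one.*

The set $Z$ and the constant $\Lambda$ do not depend on the beliefs. The growth condition on $L$ also covers beliefs like those in Sandroni's coordination example, where absolute continuity fails and $L(T)=O(\log T)$.

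## 5. Conclusion

The closest earlier result is that of Levy (2015), who showed that rational learning may leave play mutually singular with the play of every exact equilibrium. Singularity is a statement about the infinite future, and does not say how soon a discrepancy becomes visible. In Proposition 4.1 equilibrium is refuted with certainty, in windows whose length grows arbitrarily slowly, while beliefs converge arbitrarily fast. Windows of bounded length are ruled out by Sandroni's theorem. So his fixed horizon is the best that holds in all games.

Sandroni and Smorodinsky (1999) showed that, under absolute continuity, short-run forecasts converge at rate $1/\sqrt t$ along dates of density one. Our results show that no rate for forecasts yields a rate of convergence to exact equilibrium that is valid in all games, even with constants that depend on the game.

Several of our tools come from elsewhere. Arranging extremely good approximations at all scales is the idea behind Khintchine's (1926) singular systems. Baker (2021) and Bárány and Käenmäki (2021) produced such approximations for iterated function systems. Lemma A.3 is a variant of the greedy expansions of Rényi (1957). Step 2 in the proof of Proposition 4.5 is a quantitative form of the monotonicity of equilibrium paths in the discount factor, for which see Berg (2017).

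Our negative results compare play with all Nash equilibria, including mixed ones. Our positive result requires deterministic play. We do not determine the horizon, at typical discount factors, for learners who randomize.

## Appendix

Until the proof of Proposition 4.5, all games belong to $\Gamma$. Since $o_i(b)=D_i(b)-\delta D_i(E)$, condition (d) gives $|o_i(b)|<1$. It also gives $o_i(E)<0$ and $o_i(E)\le o_i(b)$.

We identify the letter $A$ with the profile $(A,A)$ and the number $1$, and the letter $B$ with $(B,B)$ and $-1$. For a word $x=x_0\cdots x_{k-1}$ in these letters, put
$$\varphi_x(v)=\sum_{t<k}\delta^tx_t+\delta^kv.$$
This map is increasing, and $\varphi_{xy}=\varphi_x\circ\varphi_y$.

**Lemma A.1** *If $x$ begins with $B$ and $\varphi_x(\beta)<-\alpha$, then $xA$ is forbidden.*

**Proof** Fix a Nash equilibrium. Call a history $h$ *reached* if it has positive probability, and let $V_i(h)$ be the continuation payoff. If the opponent's mixed action at a reached history $h$ is $\xi$, then the option of playing $E$ forever gives
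$$V_i(h)\ge\sum_b\xi(b)D_i(b)>-6.\tag{2}$$
Player 2's stage payoffs are at most 1, so $G$ gives him less than $-M+\delta/(1-\delta)<-6$. Hence $G$ is not used at reached histories. Every profile without $G$ has $u_1,u_2\le1$ and $u_1+u_2\le0$. So at reached histories $V_i\le1/(1-\delta)$ and $V_1+V_2\le0$.

Suppose $ha$ is reached, where $a\in\{A,B\}$, and put $Q_i=u_i(a,a)+\delta V_i(ha)$. Player $i$ uses $a$ with positive probability at $h$, so $V_i(h)$ is his expected payoff from $a$. This payoff is $Q_i$ if the opponent plays $a$. It is less than $-6$, and hence less than $D_i(b)$, against any other action $b$ in the support of $\xi$. Comparison with (2) gives $Q_i\ge D_i(a)>-6$. Therefore
$$Q_i\ge D_i(a)\quad\text{and}\quad V_i(h)\le Q_i.\tag{3}$$

If $xA$ were reached, then
$$V_1(x)\le1+\delta V_1(xA)\le1-\delta V_2(xA)\le-D_2(A)=\beta.$$
Apply the second inequality of (3) backwards along $x$, and the first at its initial letter. We get $-\alpha=D_1(B)\le\varphi_x(\beta)$, contrary to the hypothesis. ∎

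A word $z$ in the letters $A,B$ is a *loop*, with *defect* $e(z)=-\alpha-\varphi_z(-\alpha)$, if:

1. $z$ is forbidden and $\delta^{|z|}\le1/2$;
2. $0<e(z)\le0.01$;
3. $-4.8\le\varphi_{z'}(-\alpha)\le\beta$ for every nonempty proper suffix $z'$ of $z$.

**Lemma A.2** *Let $w$ be an infinite concatenation of loops with summable defects. Then $w$ is the path of a simple learning process in which $\rho(t)$ is at most twice the sum of the defects of the loops that start at date $t$ or later.*

**Proof** Let $v_t=\sum_s\delta^sw_{t+s}$. Let the $j$-th loop start at date $t_j$ and have defect $e_j$. Put $\pi_{t_j}=-\alpha-v_{t_j}$, and put $\pi_t=0$ at all other dates. Then
$$\pi_{t_j}=e_j+\delta^{t_{j+1}-t_j}\pi_{t_{j+1}}.$$
Since $\pi$ is bounded, iteration gives
$$0<\pi_{t_j}\le\sum_{m\ge0}2^{-m}e_{j+m}\le0.02.\tag{4}$$
By property 3 of loops, $-4.82\le v_t<\beta$ at dates where no loop starts. Thus $-5.07<v_t<\beta$ at all dates. Each loop begins with $B$, because $w_t=A$ implies $v_t>1-5.07>-\alpha$.

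Let $f_i$ play $w_t$ after $w(t)$, and $E$ after every other history. Player 2's belief is correct. Player 1 believes that after $w(t)$ his opponent plays $G$ with probability $\pi_t$ and $w_t$ otherwise, and that he plays $E$ after every other history.

We check that every one-period deviation is strictly unprofitable, which suffices under discounting. Off the path, each player expects $E$ forever. There $E$ is the unique best reply and is worth $D_i(E)$.

At $w(t)$, player 2 gets $-v_t$ by conforming. His best deviation is $E$, which is worth $D_2(w_t)$. If $w_t=A$, then $-v_t>-\beta=D_2(A)$. If $w_t=B$, then $-v_t=1-\delta v_{t+1}>-4.05>D_2(B)$.

Let $U_t$ be player 1's subjective payoff from conforming at $w(t)$. If he receives the gift, his payoff is $H_t=u_1(w_t,G)+\delta D_1(E)>-3.05$. We have
$$U_t-v_t=(1-\pi_t)\,\delta\,(U_{t+1}-v_{t+1})+\pi_t(H_t-v_t).$$
Whenever $\pi_t>0$, we have $v_t<-4.95$. So the last term is at least $1.9\pi_t$ at every date, and iteration gives $U_t\ge v_t+1.9\pi_t$.

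Choosing the other project gives player 1 a current expected payoff below $-0.98M+0.06<-1$, so it is worse than $E$. The deviation to $E$ is worth $(1-\pi_t)D_1(w_t)+\pi_tD_1(G)$. At the start of a loop this is at most $-\alpha+0.1\pi_t$, whereas $U_t\ge-\alpha+0.9\pi_t$. At other dates it is below $-4.95$, whereas $U_t\ge-4.82$. This proves strict optimality.

Player 1's belief is equivalent to a mixture of $f_2$ and the pure strategies "follow $f_2$, but play $G$ at $w(t)$." The weight on $f_2$ is $\prod_t(1-\pi_t)$, which is positive by (4). Finally,
$$\rho(t)=1-\prod_{s\ge t}(1-\pi_s)\le\sum_{s\ge t}\pi_s,$$
and (4) gives the stated bound. ∎

We next build loops. Let $J=[4.9,5.1]$. A word $x$ is *rising* if it begins with $B$ and $|\varphi_{x'}(q)|\le4.8$ for all $q\in J$ and all nonempty proper suffixes $x'$. A word is *falling* if interchanging $A$ and $B$ makes it rising. These notions depend only on $\delta$. Lemma A.1 and the definitions give the following criterion.

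**(L)** *Let $x$ be rising and $y$ falling, with $\delta^{|xy|}\le1/2$. If $4.9\le\varphi_y(-\alpha)\le\beta$, $\varphi_x(\beta)<-\alpha$, and $e(xy)\le0.01$, then $xy$ is a loop.*

A word $s=s_0\cdots s_{k-1}$ is a *guide* for $p\in-J$ if the numbers
$$p_0=p,\qquad p_{t+1}=(p_t-s_t)/\delta$$
satisfy $s_tp_t>-0.1$ for all $t<k$. Any guide, including the empty one, can be extended indefinitely by taking $s_t=\operatorname{sign}p_t$, with $\operatorname{sign}0=1$. A guide for $p$ is also a guide for all nearby points of $-J$.

**Lemma A.3** *For each $\delta\in(0.9,1)$ there are $k_0$ and an open interval around $\delta$ with the following property. If $s$ is a guide for $p\in-J$ of length $k\ge k_0$, then $x=sBBBB$ is rising at every discount factor in the interval. Moreover, at $\delta$,*
$$|\varphi_x(q)-p|\le4\delta^k\qquad\text{for all }q\in J.$$

**Proof** The first letter of $s$ must be $B$. The guide condition gives $|p_{t+1}|\le\max(|p_t|-1,\,1.1)/0.9$. Starting from $|p_0|\le5.1$, we obtain
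$$|p_t|\le4.56\ \ (t\ge1),\qquad|p_t|\le1.23\ \ (t\ge6).\tag{5}$$

Fix $q\in J$, and let $v_t=\varphi_{x_t\cdots x_{k+3}}(q)$. The last four of these values have the form $\delta^jq-(1+\dots+\delta^{j-1})$ with $1\le j\le4$. They lie in $[-4,4.1]$, and $|v_k|\le2$.

For $t\le k$ we have $v_t-p_t=\delta^{k-t}(v_k-p_k)$, and $|v_k-p_k|\le3.23$ once $k\ge6$. Taking $t=0$ gives the displayed estimate. For $6\le t\le k$ we get $|v_t|\le4.46$. For $1\le t\le5$ we get $|v_t|\le4.56+3.23\,\delta^{k-5}$, which is at most $4.6$ if $k_0$ is large.

Finally, for any fixed word $x'$ and $q\in J$, the derivative of $\varphi_{x'}(q)$ with respect to $\delta$ is at most $7/(1-\delta)^2$ in absolute value. So the bound $4.8$ holds on an interval around $\delta$ that does not depend on the word. ∎

**Proof of Proposition 4.4** By Lemma A.3 with the letters interchanged, there is a falling word $y$ with $\varphi_y(-\alpha)\in[4.9,\beta]$. For large $k$, apply Lemma A.3 to a guide of length $k$ for $p=-\alpha-5\delta^k$. The resulting word $x^{(k)}$ satisfies
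$$-\alpha-9\delta^k\le\varphi_{x^{(k)}}(q)\le-\alpha-\delta^k\qquad(q\in J).$$
By (L), there is $k_1$ such that, for $k\ge k_1$, the word $x^{(k)}y$ is a loop of length $k+4+|y|$ and defect at most $9\delta^k$.

Choose $c'$ with $1/\log(1/\delta)<c'<c/2$. Concatenate these loops, using $k=k_1+\lceil c'\log j\rceil$ for the $j$-th one. The defects are summable, so Lemma A.2 applies. Date $t$ belongs to a loop with index at most $t+1$. The following loop therefore ends within $2c'\log t+O(1)$ periods. For large $t$ it lies inside $w[t,\lceil c\log t\rceil]$. ∎

For Propositions 4.1 and 4.3 we may decrease $r$, so assume that it is nonincreasing and at most 1. Put
$$\psi(T)=\frac{r(T)}{100\,T\,2^T}\qquad(T\ge1).$$
Then $\psi\le0.01$ and $\psi(T+1)\le\psi(T)/2$.

**Lemma A.4** *Let $0=T_0<T_1<\cdots$. Suppose that the dates in $[T_{j-1},T_j)$ are filled by copies of a loop $z_j$ with $e(z_j)\le\psi(T_j)$. The resulting path is that of a simple learning process with $\rho(t)\le r(t)$ for all $t$.*

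**Proof** The defects are summable. For $T_{j-1}\le t<T_j$, Lemma A.2 gives
$$\rho(t)\le2\sum_{m\ge j}T_m\psi(T_m)\le\frac{r(t)}{50}\sum_{m\ge j}2^{-T_m}\le r(t).\qquad∎$$

**Lemma A.5** *Let $(\delta,\alpha_0,\beta_0)$ be the parameters of a game in $\Gamma$. There are arbitrarily long words $x$ and $y$, respectively rising and falling at all discount factors near $\delta$, and a point $(\alpha^*,\beta^*)$ arbitrarily close to $(\alpha_0,\beta_0)$, such that*
$$\varphi_x(\beta^*)=-\alpha^*,\qquad\varphi_y(-\alpha^*)=\beta^*.$$

**Proof** Use Lemma A.3, with guides of length $k$, to obtain a rising $x$ with target $-\alpha_0$ and a falling $y$ with target $\beta_0$. The map $(a,b)\mapsto(-\varphi_x(b),\varphi_y(-a))$ is a contraction. It sends $J^2$ into the square of radius $4\delta^k$ around $(\alpha_0,\beta_0)$, which lies in $J^2$ for large $k$. Take its fixed point. ∎

**Proof of Proposition 4.3** For each $m$, choose a multiple $T(m)$ of $m$ such that $T(m)\ge m^2$ and $\ell(t)\ge2m$ for all $t\ge T(m)/m$. Let $O_N$ be the interior of the set of payoffs $u$, with $(u,\delta)\in\Gamma$, that admit a loop of some length $m\ge N$ and defect at most $\psi(2T(m))$.

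We claim that $O_N$ is dense. Take long words $x,y$ and a point $(\alpha^*,\beta^*)$ from Lemma A.5. For small $h>0$, put $(\alpha,\beta)=(\alpha^*-h,\beta^*+h)$. Then
$$\varphi_x(\beta)=-\alpha^*+\delta^{|x|}h<-\alpha,\qquad4.9<\varphi_y(-\alpha)=\beta^*+\delta^{|y|}h<\beta,$$
and
$$e(xy)=(1-\delta^{|xy|})h<\psi(2T(|xy|)).$$
These strict inequalities persist for nearby payoffs, so (L) proves the claim.

Let $u\in\bigcap_NO_N$. Starting from $T_0=0$, choose a loop $z_j$ of length $m_j>T_{j-1}$ and defect at most $\psi(2T(m_j))$. Repeat it until date $T_j=T_{j-1}+T(m_j)$. Since $T_j\le2T(m_j)$, Lemma A.4 applies.

Suppose $T(m_j)/m_j\le t\le T_j-2m_j$. Then $t>T_{j-1}$ and $\ell(t)\ge2m_j$, so $w[t,\ell(t)]$ contains a copy of $z_j$. These dates form a fraction at least $1-3/m_j$ of the dates before $T_j$, and $m_j\to\infty$. ∎

To cover every large date, we must know the next loop before we fix the defect of the current one. The following lemma makes this possible. For an infinite sequence $s$ of letters, write $\operatorname{val}(s;\delta)=\sum_t\delta^ts_t$. Fix a word $y$, and define
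$$\alpha_x(\delta)=-\operatorname{val}\big((xy)^\infty;\delta\big).$$
This is the unique solution $a$ of $\varphi_{xy}(-a)=-a$.

**Lemma A.6** *Let $I\subset(0.9,1)$ be a nondegenerate compact interval on which $4.95<\alpha_x<5.05$. There are a word $x'$ longer than $x$ and a compact subinterval of $I$ on which $x'$ is rising and $\alpha_x-\alpha_{x'}$ takes both positive and negative values.*

**Proof** Fix $\delta$ in the interior of $I$, and let $p=-\alpha_x(\delta)$. Let $s$ be the infinite guide for $p$ given by $s_t=\operatorname{sign}p_t$. The numbers $p_t$ are bounded, so they are the values at $\delta$ of the tails of $s$. By (5), no proper tail has value $p$. Hence $s\ne(xy)^\infty$, and
$$F(\lambda)=\operatorname{val}(s;\lambda)+\alpha_x(\lambda)$$
is a nonzero power series. Choose $\delta'\in I$, inside the interval given by Lemma A.3, with $F(\delta')\ne0$.

Choose $m$ so large that every sequence sharing its first $m$ letters with $s$ has value at $\delta'$ within $|F(\delta')|/2$ of $\operatorname{val}(s;\delta')$. Choose $p'\in-J$ so close to $p$ that these $m$ letters are a guide for $p'$ at $\delta$, and so that $p'-p$ and $F(\delta')$ have opposite signs. Extend these letters to a guide for $p'$ of length $k$, and append $BBBB$ to obtain $x'$. For large $k$, this word is longer than $x$ and is rising between $\delta$ and $\delta'$.

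At $\delta'$, the difference $\alpha_x-\alpha_{x'}$ has the sign of $F(\delta')$, by the choice of $m$. At $\delta$, it equals $\operatorname{val}((x'y)^\infty;\delta)-p$. This is within $\delta^k\big(5.1+1/(1-\delta)\big)$ of $p'-p$, so it has the opposite sign for large $k$. ∎

**Proof of Proposition 4.1** Fix a game in $\Gamma$ with parameters $(\delta_0,\alpha_0,\beta_0)$, and a neighborhood of that game in $\Gamma$. Choose an open neighborhood $\mathcal N$ of $(\delta_0,\alpha_0,\beta_0)$ all of whose points are parameters of games in that neighborhood. It suffices to find suitable parameters in $\mathcal N$.

By Lemma A.5 and continuity, there are words $x_1,y$, a nondegenerate compact interval $I_1$, and $\sigma>0$ such that, for every $\delta\in I_1$:

- $x_1$ is rising, $y$ is falling, and $\delta^{|y|}\le1/2$;
- $(\delta,a,\varphi_y(-a))\in\mathcal N$ whenever $|a-\alpha_{x_1}(\delta)|\le\sigma$.

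The word $y$ stays fixed. We construct words $x_j$, nested intervals $I_j$, and dates $T_j$, starting from $T_0=0$. Write $m_j=|x_jy|$.

Suppose that $x_j$, $I_j$ and $T_{j-1}$ have been chosen, with $|\alpha_{x_j}-\alpha_{x_1}|\le(1-2^{1-j})\sigma$ on $I_j$. In particular, $4.95<\alpha_{x_j}<5.05$ there. Make three choices, in this order.

1. Let $x_{j+1}$ be the word that Lemma A.6 provides for $x_j$ and $I_j$.
2. Choose $T_j$ so that $T_j-T_{j-1}$ is a positive multiple of $m_j$ and
$$\ell(t)\ge2m_{j+1}\qquad\text{for all }t\ge T_j-m_j.\tag{6}$$
3. Put $\eta_j=\min\{2^{-j}\sigma,\ \psi(T_j)/2\}$. Choose a nondegenerate compact interval $I_{j+1}\subset I_j$ on which $x_{j+1}$ is rising and
$$0<\alpha_{x_j}-\alpha_{x_{j+1}}<\eta_j.$$
This is possible because the difference is continuous and takes both signs on the subinterval from Lemma A.6.

The induction hypothesis is preserved, and $\eta_{j+1}\le\eta_j/2$.

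Take $\delta\in\bigcap_jI_j$, and put $\alpha=\lim_j\alpha_{x_j}(\delta)$ and $\beta=\varphi_y(-\alpha)$. Then $(\delta,\alpha,\beta)\in\mathcal N$, and $0<\alpha_{x_j}(\delta)-\alpha\le2\eta_j\le\psi(T_j)$. Consequently
$$e(x_jy)=-\alpha-\varphi_{x_j}(\beta)=(1-\delta^{m_j})\big(\alpha_{x_j}(\delta)-\alpha\big)\in(0,\psi(T_j)].$$
By (L), each $z_j=x_jy$ is a loop. Fill $[T_{j-1},T_j)$ with copies of $z_j$. Lemma A.4 gives a simple learning process with $\rho(t)\le r(t)$ for all $t$.

Finally, let $T_{j-1}\le t<T_j$ with $j\ge2$, and consider the loop that follows the one containing date $t$. If $t<T_j-m_j$, it is $z_j$, and $\ell(t)\ge2m_j$ by (6) for $j-1$. Otherwise it is $z_{j+1}$, and $\ell(t)\ge2m_{j+1}\ge m_j+m_{j+1}$ by (6). In both cases $w[t,\ell(t)]$ contains that loop, and so is forbidden. ∎

**Proof of Proposition 4.5** The stage game is now arbitrary. Add constants to the payoffs so that each player's minmax value, against independent mixed actions, is zero. Define
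$$\Delta_i(a)=\max_{b\in\Sigma_i}u_i(b,a_{-i})-u_i(a).$$
Then $\Delta_i\ge0$ and $u_i+\Delta_i\ge0$. Let $\Delta_*$ be the least positive value of any $\Delta_i$, or 1 if there is none. Put $K=(1+\max_{i,a}|u_i(a)|)/(1-\delta)$.

For a path $w$, let $W_i(t)=\sum_s\delta^su_i(w_{t+s})$. Its *shortfall* at date $t$ is
$$\varepsilon_t=\max_i\big(\Delta_i(w_t)-\delta W_i(t+1)\big)^+.$$
A path with no shortfall is played with probability one in a Nash equilibrium. The players follow the path, and minmax the first unilateral deviator forever.

*Step 1. On the path of a deterministic learning process,*
$$\sum_{t<T}\varepsilon_t\le\frac{4Kn}{(1-\delta)^2}\,(1+L(T)).\tag{7}$$

Let $\pi^i_t$ be the probability that player $i$, at $w(t)$, assigns to a profile other than $w_t$. Since $\pi\le-\log(1-\pi)$, we have $\sum_{t<T}\sum_i\pi^i_t\le L(T)$.

Seen from $w(t)$, a first departure from the path at date $t+s$ has subjective probability at most $\pi^i_{t+s}$. It changes the payoff by at most $2K\delta^s$. So player $i$'s subjective continuation payoff is at most $W_i(t)+2K\sum_s\delta^s\pi^i_{t+s}$.

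He could instead best reply to $(w_t)_{-i}$ now, and play myopic best replies to his beliefs afterwards. This yields at least $u_i(w_t)+\Delta_i(w_t)-2K\pi^i_t$. His strategy is optimal at $w(t)$, because that history has positive subjective probability. Hence
$$\varepsilon_t\le4K\sum_i\sum_{s\ge0}\delta^s\pi^i_{t+s}.$$
Sum over $t<T$, and bound $\pi^i_s$ by 1 for $s\ge T$. This gives (7).

*Step 2. Let $\delta<\delta'<1$. If all shortfalls of a path at $\delta$ are at most*
$$\eta\le\tfrac14\Delta_*\min(\delta'-\delta,\ 1-\delta'),$$
*then the path has no shortfall at $\delta'$.*

Fix a player and drop his index. Let $W'$ denote values at $\delta'$. At every date, $W(t)\ge u(w_t)+\Delta(w_t)-\eta\ge-\eta$. Iterating the recursions for $W$ and $W'$ gives
$$\delta'W'(t+1)-\delta W(t+1)=W'(t)-W(t)=(\delta'-\delta)\sum_{s\ge1}(\delta')^{s-1}W(t+s).$$

If $\Delta(w_t)>0$, then $W(t+1)\ge\Delta_*-\eta\ge3\Delta_*/4$. The right side is then at least
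$$(\delta'-\delta)\Big(\frac{3\Delta_*}{4}-\frac{\eta}{1-\delta'}\Big)\ge\frac{(\delta'-\delta)\Delta_*}{2}\ge\eta.$$
So $\delta'W'(t+1)\ge\Delta(w_t)$ at these dates, and in particular $W'(t)\ge0$.

If $\Delta(w_t)=0$, then $u(w_t)\ge0$, so $W'(t)\ge\delta'W'(t+1)$. The two cases give $\inf W'\ge\min(0,\delta'\inf W')$, which forces $\inf W'\ge0$. So there is no shortfall at dates with $\Delta(w_t)=0$ either.

*Step 3. Let $\eta>0$ and $P=\lceil2K/\eta\rceil^n$. If $\varepsilon_s\le\eta$ for $t\le s<t+k+P$, then $w[t,k]$ begins a path all of whose shortfalls are at most $\eta/(1-\delta)$.*

The vectors $W(s)$ lie in $[-K,K]^n$. So there are dates $s<s'$ in $[t+k,\,t+k+P]$ with $\|W(s)-W(s')\|_\infty\le\eta$. Consider the path
$$w_t\cdots w_{s-1}\,(w_s\cdots w_{s'-1})^\infty.$$
The value $W^*$ of its periodic part satisfies
$$W^*-W(s')=\frac{W(s)-W(s')}{1-\delta^{s'-s}},$$
which has norm at most $\eta/(1-\delta)$. Each date of the new path is a copy of a date $j\in[t,s')$ of $w$. The value that follows it is $W(j+1)+\delta^{s'-j-1}(W^*-W(s'))$. So its shortfall is at most $\eta+\delta\eta/(1-\delta)=\eta/(1-\delta)$.

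*Step 4. The exceptional set.*

For a word $x$, let $\tau(x)$ be the infimum of the discount factors at which $x$ begins a path with no shortfall. Put $\tau(x)=1$ if there are none. By Step 2 with $\eta=0$, the word $x$ is an equilibrium word at every $\delta>\tau(x)$.

For $0<\theta<1$, let $Z_\theta$ be the set of $\delta$ such that $|\delta-\tau(x)|\le\theta^{|x|}$ for infinitely many words $x$. There are $|\Sigma|^k$ words of length $k$. The series $\sum_k|\Sigma|^k(2\theta^k)^\kappa$ converges whenever $\kappa>\log|\Sigma|/\log(1/\theta)$. So $Z_\theta$ has Hausdorff dimension at most $\log|\Sigma|/\log(1/\theta)$, and $Z=\bigcap_\theta Z_\theta$ has dimension zero.

*Step 5. Counting.*

Let $\delta\notin Z$. There are $\theta$ and $k_0$ such that, for every $k\ge k_0$, we have $\theta^k\le(1-\delta)/2$ and $|\delta-\tau(x)|>\theta^k$ for all words $x$ of length $k$. Fix such a $k$, and put $\eta=(1-\delta)\Delta_*\theta^k/4$.

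Suppose the hypothesis of Step 3 holds at date $t$. Step 2, with $\delta'=\delta+\theta^k$, gives $\tau(w[t,k])\le\delta+\theta^k$. By the choice of $\theta$, it follows that $\tau(w[t,k])<\delta$. So $w[t,k]$ is an equilibrium word.

The hypothesis can fail at $t<T$ only if $t>T-k-P$, or if $[t,t+k+P)$ contains a date $s<T$ with $\varepsilon_s>\eta$. The number of such dates $t$ is at most
$$(k+P)\Big(1+\frac1\eta\sum_{s<T}\varepsilon_s\Big).$$
Both $P$ and $1/\eta$ grow at most exponentially in $k$. By (7), this number is at most $\Lambda^k(1+L(T))$, where $\Lambda$ depends only on $u$ and $\delta$. Prefixes of equilibrium words are equilibrium words, so enlarging $\Lambda$ covers $k<k_0$.

For the last assertion, take $k=\lceil c\log T\rceil$. The number of exceptional dates before $T$ is then $O(T^{\gamma+c\log\Lambda})=o(T)$. ∎

## References

[1] Baker, S.: Iterated function systems with super-exponentially close cylinders. Advances in Mathematics, 379 (2021). arXiv:1909.04343.

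[2] Bárány, B., Käenmäki, A.: Super-exponential condensation without exact overlaps. Advances in Mathematics, 379 (2021).

[3] Berg, K.: Extremal pure strategies and monotonicity in repeated games. Computational Economics, 49, 387–404 (2017).

[4] Blackwell, D., Dubins, L.: Merging of opinions with increasing information. Annals of Mathematical Statistics, 33, 882–886 (1962).

[5] Kalai, E., Lehrer, E.: Rational learning leads to Nash equilibrium. Econometrica, 61, 1019–1045 (1993a).

[6] Kalai, E., Lehrer, E.: Subjective equilibrium in repeated games. Econometrica, 61, 1231–1240 (1993b).

[7] Khintchine, A.: Über eine Klasse linearer diophantischer Approximationen. Rendiconti del Circolo Matematico di Palermo, 50, 170–195 (1926).

[8] Levy, Y. J.: Limits to rational learning. Journal of Economic Theory, 160, 1–23 (2015).

[9] Rényi, A.: Representations for real numbers and their ergodic properties. Acta Mathematica Academiae Scientiarum Hungaricae, 8, 477–493 (1957).

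[10] Sandroni, A.: Necessary and sufficient conditions for convergence to Nash equilibrium: the almost absolute continuity hypothesis. Games and Economic Behavior, 22, 121–147 (1998). Working paper version: CARESS #95-08.

[11] Sandroni, A., Smorodinsky, R.: The speed of rational learning. International Journal of Game Theory, 28, 199–210 (1999).
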